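# Average-Reward $Q$-Learning with an Arbitrary Constant Step Size: Sharp Bounds and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite sample bounds for average-reward $Q$-learning under a span contraction require the step size to shrink as the MDP grows. We determine what happens when it does not. Fix a contraction factor $\gamma\in(0,1)$ and any step size $\eta\in(0,1)$. With independent samples, the worst-case steady-state span error of synchronous $Q$-learning is
$$\Theta\left(|\mathcal A|^{\kappa}+\log|\mathcal S|\right),\qquad \kappa=\frac{\log(1-\eta)}{\log\gamma}.$$
Discounted $Q$-learning, in contrast, has steady-state error at most $1/(1-\gamma)$ at every step size. If the samples of one iteration may share random numbers, there is a phase transition at $\gamma|\mathcal A|^\eta=1$. Below it, the worst-case error is $\Theta(\log|\mathcal S|)$. Above it, the error is $|\mathcal S|^{\alpha+o(1)}$, where $\alpha>0$ solves $\gamma^\alpha=1-\eta+\eta|\mathcal A|^{-\alpha}$. The proofs reduce span contraction to the survival time of a walker that sees every sample in advance.

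## 1 Introduction

The average-reward Bellman operator is often a contraction in the span seminorm. Zhang, Zhang and Maguluri [1] used this property to obtain finite sample bounds for synchronous $Q$-learning. Their bounds resemble those for discounted problems, with the contraction factor $\gamma$ in place of the discount factor. For a constant step size $\eta$, they require
$$\eta\le\frac{(1-\gamma)^2}{288\log(|\mathcal S||\mathcal A|)}. \tag{1.1}$$
Every fixed step size violates (1.1) once the MDP is large enough.

In a discounted problem, violating such a condition has a limited cost, because every sample Bellman operator is itself a contraction. Span contraction comes from the overlap of transition distributions, and a single sample does not exhibit that overlap. The maximum over actions may then keep selecting entries whose recent samples have failed to mix. *How large can the error become at a fixed step size, and is it the states or the actions that make it large?*

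We answer this question for the one-step algorithm of [1], which includes RVI $Q$-learning [2].

### 1.1 Contributions and Summary of Techniques

**Independent Sampling Results.** We prove a finite-time bound for every $\eta\in(0,1)$. A lower bound matches it up to constants depending only on $\gamma$ and $\eta$. States contribute an additive logarithm to the error, while actions contribute the power $|\mathcal A|^\kappa$. The effect can be very large. For $\gamma=0.99$ and $\eta=0.1$, there is an MDP with two states and 100 actions whose optimal $Q$-function has span 100, but whose expected steady-state error exceeds $10^{13}$.

**Independent Sampling Analysis.** We show that either the smallest entry of the iterate rises, or the states of large value have bounded stationary mass summed over all time. In the second case, the largest entry is governed by a walker that tries to stay inside those states. We control this walker by erasing loops from its path and counting the paths that remain.

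**Shared Randomness Results.** The proof in [1] uses only the marginal law of each sample, so it also covers simulators that reuse random numbers across state-action pairs. At a fixed step size, the joint law matters. We find the exact critical step size $\log(1/\gamma)/\log|\mathcal A|$, and the exact exponent of $|\mathcal S|$ above it.

**Shared Randomness Analysis.** The upper bounds use positive and negative moments of survival and escape probabilities. In the matching lower bound, the state stores past actions, and the walker uses this memory to select favorable random numbers ahead of time.

### 1.2 Related Literature

**Average-Reward Control.** The span contraction analysis of [1] is developed into a general theory in [3]. It has been extended to averaged iterates [4] and asynchronous updates [5]. Other recent work replaces contraction by reachability [6] or weak communication [7]. These results concern small or diminishing step sizes. To our knowledge, no earlier work determines the error at a fixed step size as the MDP grows.

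**Constant Step Sizes.** The error bounds for discounted $Q$-learning in [8, 9] use the boundedness that discounting provides. The stationary law and its bias are studied in [10, 11] for sufficiently small step sizes. An instability of online $Q$-learning on infinite state spaces is studied in [12].

**Maximization Bias.** Thrun and Schwartz [13] identified the overestimation caused by the maximum. Van Hasselt [14] demonstrated it on a roulette problem with many actions, and our two-state instance has the same flavor. We compute the size of the effect and show that this instance is essentially the worst one.

**Others.** Shared random numbers are used in policy search [15] and in $Q$-learning with exogenous dynamics [16]. Several of our tools have classical sources. A controller that sees future samples is an information relaxation [17]. Counting self-avoiding paths is standard in first-passage percolation [18]. The second-moment recursion in Lemma 5 is familiar from randomized consensus [19]. The reserve in Appendix B.2 follows a Lindley-type recursion, and $\alpha$ is a Cramér–Lundberg exponent [20].

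## 2 The Average-Reward Problem Setting

Consider an MDP with $n=|\mathcal S|\ge2$ states and $m=|\mathcal A|\ge2$ actions. Write $\mathcal X=\mathcal S\times\mathcal A$ and $N=nm$. Each pair $x\in\mathcal X$ has a reward $\mathcal R(x)\in[0,1]$ and a next-state distribution $p_x$. The Bellman operator is
$$H(Q)(x)=\mathcal R(x)+\sum_{s}p_x(s)\max_aQ(s,a).$$
Let $\mathrm{sp}(v)=\max v-\min v$, and fix $\gamma,\eta\in(0,1)$. Throughout, we make Assumption 3 of [1] with $J=1$.

**Assumption 1.** *For all $Q$ and $Q'$, $\mathrm{sp}(H(Q)-H(Q'))\le\gamma\,\mathrm{sp}(Q-Q')$.*

This assumption is equivalent to
$$p_x(U)-p_y(U)\le\gamma\qquad\text{for all }x,y\in\mathcal X,\ U\subseteq\mathcal S. \tag{2.1}$$
For one direction, take $Q(s,a)=\mathbf 1_U(s)$ and $Q'=0$. The other direction follows from Dobrushin's inequality: a stochastic matrix whose rows pairwise overlap in mass at least $c$ contracts the span by the factor $1-c$.

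Under Assumption 1, there is a $Q^*$, unique up to an additive constant, for which $H(Q^*)-Q^*$ is constant. Since $\mathrm{sp}(Q^*)\le 1+\gamma\,\mathrm{sp}(Q^*)$, we have $\mathrm{sp}(Q^*)\le1/(1-\gamma)$.

A *sampling scheme* is a sequence of independent random maps $s_t:\mathcal X\to\mathcal S$ with $s_t(x)\sim p_x$. In the *independent scheme*, all the variables $s_t(x)$ are independent. Let $\mathcal F_t=\sigma(s_j:j<t)$. From a deterministic $Q_0$, synchronous $Q$-learning computes
$$Q_{t+1}(x)=(1-\eta)Q_t(x)+\eta\Big(\mathcal R(x)+\max_aQ_t(s_t(x),a)-f(Q_t)\Big). \tag{2.2}$$
The scalar offset $f$ shifts all entries equally, so we take $f=0$.

The worst-case steady-state error under independent sampling is
$$W_{\rm ind}(n,m)=\sup\ \limsup_{t\to\infty}\big(\mathbb E\,\mathrm{sp}(Q_t-Q^*)^2\big)^{1/2}.$$
The supremum is over $Q_0$ and over MDPs of the given size that satisfy Assumption 1. We define $W_{\rm all}(n,m)$ by also taking the supremum over sampling schemes.

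## 3 $Q$-Learning with Independent Samples

### 3.1 Problem Formulation

We first make two reductions. They apply to either class of schemes: the independent scheme alone, or all schemes. Both classes are preserved when initial iterations are deleted.

Consider (2.2) without rewards:
$$G_{t+1}(x)=(1-\eta)G_t(x)+\eta V_t(s_t(x)),\qquad V_t(s)=\max_aG_t(s,a). \tag{3.1}$$
This update is monotone and commutes with shifts and positive scalings. Consequently, $\max G_t$ never increases and $\min G_t$ never decreases.

**Definition 1.** *An integer $L$ is a contraction time if $\mathbb E\,\mathrm{sp}(G_L)\le\frac{29}{32}\mathrm{sp}(G_0)$ for every deterministic $G_0$ and every scheme in the class.*

**Lemma 1.** *If $L$ is a contraction time, then for all $t\ge0$,*
$$\big(\mathbb E\,\mathrm{sp}(Q_t-Q^*)^2\big)^{1/2}\le\left(\tfrac{29}{32}\right)^{\lfloor t/L\rfloor/2}\mathrm{sp}(Q_0)+22\eta L+\frac1{1-\gamma}. \tag{3.2}$$

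See Appendix A.1 for a proof.

Next, let $\rho$ be a stationary distribution of the chain $P(s,s')=p_{(s,1)}(s')$, which always uses action 1. Averaging (2.1) over $y=(s,1)$ with $s\sim\rho$ gives
$$p_x(U)\le\gamma+\rho(U). \tag{3.3}$$
Set
$$\zeta=\gamma(1-\gamma)\eta(1-\eta),\qquad B=768\gamma/\zeta,\qquad L_0=2\lceil\zeta^{-2}\log(128N^2)\rceil .$$
Call a sequence of random sets $U_t\subseteq\mathcal S$ *admissible* if each $U_t$ is $\mathcal F_t$-measurable and $\sum_t\rho(U_t)\le B$ on every sample path. Its *survival function* is defined by $u_0\equiv1$ and
$$u_{t+1}(x)=(1-\eta)u_t(x)+\eta\,\mathbf 1\{s_t(x)\in U_t\}\max_au_t(s_t(x),a). \tag{3.4}$$

**Definition 2.** *An integer $T$ is an escape time if $\mathbb E\max u_T\le1/8$ for every scheme in the class and every admissible sequence.*

**Lemma 2.** *If $T$ is an escape time, then $T+L_0$ is a contraction time.*

The proof is in Appendix A.2.

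### 3.2 Finite-Time Bounds for Every Step Size

The exponent $\kappa$ has a simple explanation. Among $m$ actions, the luckiest has typically drawn its last $k\approx\log m/\log(1/\gamma)$ samples from the sets $U_t$. Samples older than that carry total weight $(1-\eta)^k\approx m^{-\kappa}$. The following lemma, proved in Appendix A.3, shows that moving between many states cannot improve this order.

**Lemma 3.** *There is a universal constant $C$ such that the independent scheme has an escape time at most*
$$C\zeta^{-4}\left[\Big(\frac{4m}{1-\gamma}\Big)^{\kappa}+\log(nm)\right],\qquad\kappa=\frac{\log(1-\eta)}{\log\gamma}. \tag{3.5}$$

**Theorem 1.** *Consider (2.2) with independent samples and any $\eta\in(0,1)$.*

*(a) Under Assumption 1, the bound (3.2) holds with an integer $L$ of at most the size (3.5), for a universal constant $C$.*

*(b) For all $n,m\ge2$, there is a unichain MDP satisfying Assumption 1 for which, from $Q_0=0$,*
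$$\liminf_{t\to\infty}\mathbb E\,\mathrm{sp}(Q_t-Q^*)\ge\max\left\{\frac{(1-\eta)\,m^\kappa}{2\,\Gamma(1+\kappa)},\ \frac\eta2\left\lfloor\frac{\log(n-1)}{\log(1/\gamma)}\right\rfloor\right\}-\frac1{1-\gamma}.$$

Part (a) follows from Lemmas 1–3. Part (b) is proved in Appendix A.4.

**Corollary 1.** *For fixed $\gamma$ and $\eta$, $W_{\rm ind}(n,m)=\Theta(m^\kappa+\log n)$ as $n+m\to\infty$.*

**Remark 1.** *If $\eta\le(1-\gamma)/\log(4m/(1-\gamma))$, then the power in (3.5) is at most $e^2$. This condition does not involve the number of states. Our bound does not vanish as $\eta\to0$, so the bound of [1] remains the better one within the range (1.1).*

**Remark 2.** *The MDP in part (b) encodes a deterministic $\gamma$-discounted problem by terminating with probability $1-\gamma$ at each step. Discounted $Q$-learning on that problem stays in $[0,1/(1-\gamma)]$ when started at zero. The entire blow-up therefore comes from sampling the termination. For $\gamma=0.99$, $\eta=0.1$ and $m=100$, we have $\kappa\approx10.48$, and the lower bound is about $3.6\times10^{13}$.*

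## 4 $Q$-Learning with Shared Random Numbers

### 4.1 Problem Formulation

We now allow arbitrary dependence among the samples of one iteration. We fix $\gamma$, $\eta$ and $m$, and let $n\to\infty$. Implied constants in this section may depend on the fixed parameters. Define
$$\varphi(\beta)=\gamma^{-\beta}\left(1-\eta+\eta m^{-\beta}\right),\qquad\alpha=\max\{\beta\ge0:\varphi(\beta)=1\}.$$
The function $\varphi$ is strictly convex and tends to infinity. It satisfies $\varphi(0)=1$ and $\varphi'(0)=-\log(\gamma m^\eta)$. Hence $\varphi<1$ on $(0,\alpha)$ and $\varphi>1$ on $(\alpha,\infty)$. Moreover, $\alpha>0$ exactly when $\gamma m^\eta>1$.

### 4.2 Finite-Time Analysis

Informally, the maximum makes $\eta$ choices per iteration, each worth $\log m$ nats of information. Securing a favorable sample costs $\log(1/\gamma)$ nats per iteration. Shared random numbers allow a surplus of up to $\log n$ nats to be stored in the state. When income exceeds cost, exhausting this reserve takes about $n^\alpha$ iterations.

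The next lemma, proved in Appendix B.1, shows that no scheme does better.

**Lemma 4.** *For every $\beta>\alpha$, the class of all schemes has an escape time $O(n^\beta\log n)$. If $\gamma m^\eta<1$, it has an escape time $O(\log n)$.*

**Theorem 2.** *Fix $\gamma,\eta\in(0,1)$ and $m\ge2$.*

*(a) For every $\beta>\alpha$, every MDP satisfying Assumption 1 and every scheme, (3.2) holds with $L=O(n^\beta\log n)$. The exponent is sharp:*
$$W_{\rm all}(n,m)=n^{\alpha+o(1)}.$$

*(b) If $\gamma m^\eta<1$, then (3.2) holds with $L=O(\log n)$, and $W_{\rm all}(n,m)=\Theta(\log n)$.*

*(c) If $\gamma m^\eta>1$, the worst-case error is $n^{\Omega(1)}$ even when the maps $s_t$ must be identically distributed.*

The upper bounds follow from Lemmas 1, 2 and 4. When $\alpha=0$, the lower bounds follow from Theorem 1(b). The remaining lower bounds are proved in Appendices B.2 and B.3.

**Remark 3.** *The critical step size is $\log(1/\gamma)/\log m$, which is about $0.0145$ for $\gamma=0.99$ and two actions. Above it, changing only the joint law of the samples can turn an error logarithmic in $n$ into a polynomial one. The two exponents are related: $\alpha<\kappa$, and $\alpha\to\kappa$ as $m\to\infty$.*

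## 5 Conclusion

Under a one-step span contraction, synchronous $Q$-learning has bounded mean-square span error at every constant step size below one. The worst-case size of that error depends on the number of actions through $|\mathcal A|^\kappa$. It is logarithmic in the number of states, unless random numbers are shared and $\gamma|\mathcal A|^\eta\ge1$.

We have not treated multi-step contractions or asynchronous updates, and we have not optimized the dependence of the constants on $\gamma$ and $\eta$. The scheme that attains $\alpha$ has a joint law that is periodic in time. The exact exponent for identically distributed schemes remains open.

# Appendices

## A Proofs in Section 3

### A.1 Proof of Lemma 1

Start (3.1) from $Q_{jL}$ at time $jL$, using the same samples as (2.2). By induction, $G_t\le Q_t\le G_t+\eta(t-jL)$, so
$$\mathrm{sp}(Q_t)\le\mathrm{sp}(G_t)+\eta(t-jL).$$
Since $\mathrm{sp}(G_{(j+1)L})\le\mathrm{sp}(Q_{jL})$ on every sample path, Definition 1 gives
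$$\mathbb E[\mathrm{sp}(G_{(j+1)L})^2\mid\mathcal F_{jL}]\le\tfrac{29}{32}\,\mathrm{sp}(Q_{jL})^2 .$$
Let $e_j=(\mathbb E\,\mathrm{sp}(Q_{jL})^2)^{1/2}$. Minkowski's inequality yields $e_{j+1}\le\sqrt{29/32}\,e_j+\eta L$. Hence $e_j\le(29/32)^{j/2}e_0+21\eta L$. The last incomplete window adds at most $\eta L$, and subtracting $Q^*$ adds at most $1/(1-\gamma)$. $\square$

### A.2 Proof of Lemma 2

In this subsection, $G_0\in[0,1]^{\mathcal X}$ and the scheme is arbitrary. Write $z_t(s)=G_t(s,1)$ and $a_t=\rho(z_t)$, where $\rho(v)=\sum_s\rho(s)v(s)$.

**Lemma 5.** $\mathbb E\min G_{L_0}\ge a_0-1/8$.

*Proof.* Define the random stochastic matrix $S_t$ by $(S_tZ)(x)=Z(s_t(x),1)$. Let $\bar P=\mathbb ES_t$ and $A_t=(1-\eta)I+\eta S_t$. Put $Z_0=G_0$ and $Z_{t+1}=A_tZ_t$. Then $Z_t\le G_t$, and stationarity of $\rho$ gives $\mathbb E\rho(Z_t(\cdot,1))=a_0$. It therefore suffices to show $\mathbb E\,\mathrm{sp}(Z_{L_0})\le1/8$.

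The vector $M_t=\mathbb E[Z_t\otimes Z_t]$ satisfies $M_{t+1}=\Pi_tM_t$, where $\Pi_t=\mathbb E[A_t\otimes A_t]$ is stochastic. Entrywise,
$$\Pi_t\ge\eta(1-\eta)(\bar P\otimes I+I\otimes\bar P),\qquad\text{so}\qquad\Pi_{t+1}\Pi_t\ge2\eta^2(1-\eta)^2\,\bar P\otimes\bar P.$$
By (2.1), any two rows of $\bar P\otimes\bar P$ overlap in mass at least $(1-\gamma)^2$. Dobrushin's inequality gives $\mathrm{sp}(M_{t+2})\le(1-\zeta^2)\,\mathrm{sp}(M_t)$.

Also, $\mathbb E(Z_t(x)-Z_t(y))^2=M_t(x,x)+M_t(y,y)-2M_t(x,y)\le2\,\mathrm{sp}(M_t)$. Summing over $x$ and $y$,
$$\mathbb E\,\mathrm{sp}(Z_{L_0})^2\le2N^2e^{-\zeta^2L_0/2}\le1/64.\qquad\square$$

**Lemma 6.** $\displaystyle\mathbb E\sum_{t\ge0}\rho\big((V_t-a_t)^2\big)\le\frac{6}{\eta(1-\eta)(1-\gamma)}=\frac B{128}$.

*Proof.* Let $d_t(s)=\sum_{s'}P(s,s')(z_t(s)-V_t(s'))^2$. The function $\psi(z)=2z-z^2$ increases from 0 to 1 on $[0,1]$, and
$$\psi((1-\eta)z+\eta v)=(1-\eta)\psi(z)+\eta\psi(v)+\eta(1-\eta)(z-v)^2.$$
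Since $\rho$ is stationary and $V_t\ge z_t$,
$$\mathbb E[\rho(\psi(z_{t+1}))\mid\mathcal F_t]\ge\rho(\psi(z_t))+\eta(1-\eta)\rho(d_t).$$
Telescoping gives $\mathbb E\sum_t\rho(d_t)\le1/(\eta(1-\eta))$.

Any two rows of $P$ overlap in mass at least $1-\gamma$, so
$$d_t(s)+d_t(\tilde s)\ge\tfrac{1-\gamma}2\,(z_t(s)-z_t(\tilde s))^2.$$
Integrating against $\rho\otimes\rho$ gives $\rho((z_t-a_t)^2)\le2\rho(d_t)/(1-\gamma)$. Using stationarity once more,
$$\rho((V_t-a_t)^2)\le2\rho(d_t)+2\rho((z_t-a_t)^2)\le\frac{6\rho(d_t)}{1-\gamma}.\qquad\square$$

*Proof of Lemma 2.* We may assume that $\min G_0=0$ and $\max G_0=1$. Define
$$\tau=\inf\{t:a_t\ge\tfrac14\},\qquad\sigma=\tau\wedge\inf\Big\{t:\sum_{j\le t}\rho(V_j>\tfrac12)>B\Big\}.$$
For $t<\tau$, we have $\rho(V_t>\frac12)\le16\rho((V_t-a_t)^2)$. Lemma 6 and Markov's inequality give $\mathbb P(\sigma<\tau)\le1/8$. Let $\theta=\mathbb P(\tau<T)$, so that $\mathbb P(\sigma\ge T)\ge\frac78-\theta$.

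**Step 1: the largest entry.** Put $U_t=\{V_t>\frac12\}$ for $t<\sigma$, and $U_t=\emptyset$ otherwise. This sequence is admissible. Comparing (3.1) with (3.4) shows by induction that $G_t\le\frac12+\frac12u_t$ for $t\le\sigma$. Therefore
$$\mathbb E\max G_T\le1-\tfrac12\mathbb E\big[(1-\max u_T)\mathbf 1\{\sigma\ge T\}\big]\le1-\tfrac12\big(\tfrac34-\theta\big)^+.$$

**Step 2: the smallest entry.** For each $t<T$, apply Lemma 5 conditionally on $\mathcal F_t$, on the event $\{\tau=t\}$. Since $\min G_t$ is nonnegative and nondecreasing, this gives $\mathbb E\min G_{T+L_0}\ge\theta/8$.

Combining the two steps,
$$\mathbb E\,\mathrm{sp}(G_{T+L_0})\le1-\tfrac12(\tfrac34-\theta)^+-\tfrac\theta8\le\tfrac{29}{32}.\qquad\square$$

### A.3 Proof of Lemma 3

**Step 1: a backward walker.** Extend the samples independently to negative times, and put $U_t=\emptyset$ there. Call $(x,t)$ a *cell*, and call it *safe* if $s_t(x)\in U_t$.

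Let $\Delta_1,\Delta_2,\ldots$ be i.i.d. and independent of the samples, with $\mathbb P(\Delta_i=j)=\eta(1-\eta)^{j-1}$ for $j\ge1$. Put $t_0=T$ and $t_i=t_{i-1}-\Delta_i$. A *path* is a sequence of pairs with
$$x_{i+1}\in\{s_{t_{i+1}}(x_i)\}\times\mathcal A.$$
Its $(i+1)$-st jump *reads* the cell $(x_i,t_{i+1})$. A *strategy* chooses the action in $x_i$ using all the samples and $t_0,\ldots,t_i$.

Conditioning on whether $\Delta_1=1$ shows that (3.4) is a dynamic programming equation. Given the samples, $u_T(x)$ is the largest probability, over strategies started at $x_0=x$, that every cell read at a nonnegative time is safe.

Set
$$k=1+\left\lceil\frac{\log(4m/(1-\gamma))}{\log(1/\gamma)}\right\rceil,\qquad h(g)=\eta(1-\eta)^g\,\mathbf 1\{g<k\}.$$
Along a path, let $g_i$ be the largest $g\in\{0,\ldots,k\}$ such that the cells $(x_i,t_i-1),\ldots,(x_i,t_i-g)$ are all safe. If $g_i<k$, then the event $\Delta_{i+1}=g_i+1$ makes the next jump read an unsafe cell. This event has probability $h(g_i)$.

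Since $(1-h)e^h\le1$, under any strategy and for fixed samples,
$$\mathbf 1\{\text{the first $j$ cells read are safe}\}\exp\Big(\sum_{i<j}h(g_i)\Big)$$
is a supermartingale in $j$. For an integer $\ell$, let $\mathcal B$ be the event that some path satisfies $\sum_{i<\ell}h(g_i)<4$. Markov's inequality gives
$$\mathbb E\max u_T\le e^{-4}+\mathbb P(t_\ell<0)+\mathbb P(\mathcal B). \tag{A.1}$$
We bound $\mathbb P(\mathcal B)$ conditionally on the times $t_i$, which are fixed in Steps 2–4.

**Step 2: erasing loops.** Given a path, split $\{0,\ldots,\ell-1\}$ into consecutive intervals $[b_j,e_j]$, $1\le j\le r$, as follows. Start with $b_1=0$. Put $y_j=x_{b_j}$. Let $e_j$ be the largest $e\in[b_j,\ell-1]$ such that $x_e=y_j$ and all cells $(y_j,t)$ with $t_e\le t<t_{b_j}$ are safe. The value $e=b_j$ always qualifies. Continue with $b_{j+1}=e_j+1$.

Write $\hat g_j=g_{e_j}$ and
$$C_j=\{(y_j,t):t_{e_j}-\hat g_j\le t<t_{b_j}\}.$$
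The construction has two properties:

1. Every cell in every $C_j$ is safe.
2. For $j<r$, the sample in the *exit cell* $(y_j,t_{b_{j+1}})$ is the state of $y_{j+1}$.

The sets $C_j$ are disjoint. Indeed, suppose that $j<j'$ and $y_j=y_{j'}$. If $t_{b_{j'}}\ge t_{e_j}-\hat g_j$, then $b_{j'}$ would qualify in the definition of $e_j$, contradicting maximality. Hence all times in $C_{j'}$ are smaller than those in $C_j$.

Call deterministic data $(r,(b_j,e_j,y_j,\hat g_j)_{j\le r})$ of this form, with disjoint sets $C_j$, a *certificate*. It *holds* if properties 1 and 2 are true. On $\mathcal B$, some certificate with $\sum_jh(\hat g_j)<4$ holds.

**Step 3: the probability of one certificate.** Let $n_t$ count the cells of $\bigcup_jC_j$ at time $t$ that are not exit cells. The intervals $[t_{e_j},t_{b_j})$ are disjoint, and at most $k$ of the distinct times $t_{e_j}$ lie in $(t,t+k]$. Hence $n_t\le k+1$. Since $|C_j|\ge e_j-b_j+\hat g_j$, we also have
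$$\sum_tn_t\ge\ell-r+\sum_j(\hat g_j-1).$$

Each time contains at most one exit cell. Let $\pi_t$ be the probability of the sample prescribed for it, with $\pi_t=1$ if there is none. Let $I_t$ indicate that all requirements at time $t$ are met. Independence across pairs and (3.3) give
$$\mathbb E[I_t\mid\mathcal F_t]\le\pi_t(\gamma+\rho(U_t))^{n_t}.$$
Successive conditioning yields $\mathbb E\prod_tI_t(\gamma+\rho(U_t))^{-n_t}\le\prod_t\pi_t$. By admissibility, $\prod_t(1+\rho(U_t)/\gamma)^{n_t}\le e^{(k+1)B/\gamma}$. Therefore
$$\mathbb P(\text{the certificate holds})\le e^{(k+1)B/\gamma}\,\gamma^{\ell-r}\prod_{j\le r}\gamma^{\hat g_j-1}\prod_{j<r}p_{y_j}(\text{state of }y_{j+1}). \tag{A.2}$$

**Step 4: summing over certificates.** Let $\Lambda=\eta^{-2}(1-\eta)^{-k}\log(2/\gamma)$. Multiply (A.2) by $\exp(4\Lambda-\Lambda\sum_jh(\hat g_j))$, which is at least one for the certificates relevant to $\mathcal B$.

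There are $N$ choices of $y_1$ and $\binom{\ell-1}{r-1}$ choices of intervals. Summing each transition probability over $y_{j+1}$ gives $m$. With
$$w=m\sum_{g=0}^k\gamma^{g-1}e^{-\Lambda h(g)},$$
we obtain
$$\mathbb P(\mathcal B)\le Ne^{4\Lambda+(k+1)B/\gamma}\sum_{r=1}^{\ell}\binom{\ell-1}{r-1}\gamma^{\ell-r}w^r\le Ne^{4\Lambda+(k+1)B/\gamma}(\gamma+w)^\ell.$$
Since $(1-\eta)^{-j}\ge j\eta$, we have $\Lambda h(k-j)\ge j\log(2/\gamma)$ for $0\le j\le k$. It follows that
$$w\le m\gamma^{k-1}\sum_{j\ge0}2^{-j}\le\frac{1-\gamma}2 .$$

**Step 5: choosing the horizon.** Take
$$\ell=\left\lceil\frac2{1-\gamma}\Big(\log(64N)+4\Lambda+\frac{(k+1)B}\gamma\Big)\right\rceil,\qquad T=\left\lceil\frac{64\ell}\eta\right\rceil.$$
Then $\mathbb P(\mathcal B)\le1/64$ and $\mathbb P(t_\ell<0)\le\ell/(\eta T)\le1/64$. By (A.1), $T$ is an escape time. The bound (3.5) follows from $B/\gamma=768/\zeta$, from $k+1=O((1-\gamma)^{-2}\log N)$, and from
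$$\Lambda\le\frac{2}{\gamma\eta^2(1-\eta)^2}\Big(\frac{4m}{1-\gamma}\Big)^\kappa.\qquad\square$$

### A.4 Proof of Theorem 1(b)

All our lower bounds use MDPs of the following type. State 0 is absorbing and has reward 0. Every pair $x$ at another state has reward 1. It moves to a designated nonzero successor with probability $\gamma$, and to 0 otherwise. Such an MDP is unichain and satisfies (2.1).

In the lower bounds, a cell is called *safe* if its sample is nonzero. From $Q_0=0$, we have $Q_t\ge0$ and $Q_t(0,\cdot)=0$, so $\mathrm{sp}(Q_t)=\max Q_t$.

Recursion (2.2) is the dynamic programming equation for the walker of Appendix A.3 that collects $\mathcal R(x_i)$ whenever $t_{i+1}\ge0$. Hence any strategy, with a starting pair that may depend on the samples, gives
$$\mathbb E\,\mathrm{sp}(Q_T)\ge\sum_{j\ge0}\mathbb P(\text{the first $j$ cells read are safe, and }t_{j+1}\ge0), \tag{A.3}$$
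provided that it starts at a nonzero state. Passing to $\mathrm{sp}(Q_T-Q^*)$ loses at most $1/(1-\gamma)$.

For Theorem 1(b), let each of the $n-1$ nonzero states be its own designated successor under every action. Since $Q_1\ge Q_0$, and the updates are monotone and i.i.d., $\mathbb E\max Q_t$ is nondecreasing.

**Dependence on actions.** Stay at one nonzero state. At time $t_i$, choose the action with the longest run of safe cells at times $t_i-1,t_i-2,\ldots$. The next cell read can be unsafe only if every action has an unsafe cell in $[t_{i+1},t_i)$. The latter event has probability $\mathbb E(1-\gamma^{\Delta_1})^m$.

For every $y>0$, $\mathbb P(\gamma^{\Delta_1}\le y)\le y^\kappa/(1-\eta)$. Thus
$$\mathbb E(1-\gamma^{\Delta_1})^m\le\mathbb Ee^{-m\gamma^{\Delta_1}}=\int_0^\infty me^{-my}\,\mathbb P(\gamma^{\Delta_1}\le y)\,dy\le\frac{\Gamma(1+\kappa)}{(1-\eta)m^\kappa}=:\varepsilon.$$
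By a union bound and (A.3),
$$\lim_{T\to\infty}\mathbb E\,\mathrm{sp}(Q_T)\ge\sum_{j\ge0}(1-j\varepsilon)^+\ge\frac1{2\varepsilon}.$$

**Dependence on states.** Let $T=\lfloor\log(n-1)/\log(1/\gamma)\rfloor$. With probability $1-(1-\gamma^T)^{n-1}\ge1/2$, some pair $(s,1)$ has safe cells in all of the first $T$ iterations. Each of these iterations increases $Q_t(s,1)$ by at least $\eta$. Therefore $\mathbb E\,\mathrm{sp}(Q_t)\ge\eta T/2$ for all $t\ge T$. $\square$

## B Proofs in Section 4

### B.1 Proof of Lemma 4

Fix an admissible sequence and a number $\epsilon>0$, to be chosen later. Let $U_t'=U_t$ if $\rho(U_t)\le\epsilon$, and $U'_t=\emptyset$ otherwise. Put $K=\lfloor B/\epsilon\rfloor+1$. Divide time into groups of $K$ windows, each window of length $\ell$. Every group contains a window on which $U'_t=U_t$ throughout.

For each window $I$, let $u^I$ solve (3.4) with the sets $U_t'$, starting from the all-ones vector at the beginning of $I$. Recursion (3.4) is monotone and positively homogeneous, and $\max u_t$ is nonincreasing. Across one group, $\max u_t$ is therefore multiplied by at most
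$$\max_{I\text{ in the group}}\ \max_xu^I_{\rm end}(x). \tag{B.1}$$
All estimates below hold conditionally on the samples preceding the group.

By (3.3), $p_x\le\nu_x+\rho$, where $\nu_x=(p_x-\rho)^+$ is deterministic and has mass at most $\gamma$. We bound each expectation over $s_t(x)$ by three contributions: those of $\nu_x$, of $\rho$ outside $U'_t$, and of $\rho$ on $U_t'$.

**Part (1): the case $\gamma m^\eta<1$.** For $q\ge1$, let $\mu_t=\max_x\mathbb Eu^I_t(x)^q$. For each fixed $s$, we have $\mathbb E\max_au_t^I(s,a)^q\le m\mu_t$.

Apply Minkowski's inequality in $L^q(\mathbb P)$ to the first contribution, and in $L^q(\mathbb P\otimes\rho)$ to the third. For the third, use $\mathbb E[u_t^I(x)^q\rho(U'_t)]\le\epsilon\mu_t$. This gives $\mu_{t+1}\le\chi\mu_t$, with
$$\chi=\gamma\big(1-\eta+\eta m^{1/q}\big)^q+(1-\eta)^q+\big((1-\eta)\epsilon^{1/q}+\eta m^{1/q}\big)^q.$$
As $q\to\infty$, $\chi\to(\gamma+\epsilon^{1-\eta})m^\eta$. Choose $\epsilon$, and then $q$, so that $\chi<1$.

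The expectation of (B.1) is at most $(KN\chi^\ell)^{1/q}$. This is at most $1/8$ for some $\ell=O(\log n)$, so $K\ell$ is an escape time.

**Part (2): any $\beta>\alpha$.** Let $q=1/\beta$. For $\delta>0$, put $D_t=\delta+1-u^I_t$ and $\mu_t=\max_x\mathbb ED_t(x)^{-q}$. If the sample at $x$ is $s$, then
$$D_{t+1}(x)\ge(1-\eta)D_t(x)+\eta\min_aD_t(s,a).$$
If $s\notin U_t'$, then also $D_{t+1}(x)\ge\eta$.

The reverse Minkowski inequality states that $Y\mapsto(\mathbb EY^{-q})^{-1/q}$ is superadditive on positive random variables. Since $\mathbb E(\min_aD_t(s,a))^{-q}\le m\mu_t$, the first contribution is at most
$$\gamma(1-\eta+\eta m^{-\beta})^{-q}\mu_t=\varphi(\beta)^{-q}\mu_t .$$
The other two are at most $\eta^{-q}$ and $\epsilon(1-\eta)^{-q}\mu_t$. As $\varphi(\beta)>1$, a small enough $\epsilon$ gives $\mu_{t+1}\le\chi\mu_t+\eta^{-q}$ with $\chi<1$.

Set $C_1=1+\eta^{-q}/(1-\chi)$ and $2\delta=(2KNC_1)^{-\beta}$. Choose $\ell=O(\log n)$ with $\chi^\ell\le\delta^q$. Since $\mu$ starts at $\delta^{-q}$, we get $\mu_{\rm end}\le C_1$. Markov's inequality gives
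$$\mathbb P(D_{\rm end}(x)\le2\delta)\le\frac1{2KN}.$$
By a union bound, (B.1) is at most $1-\delta$ with probability at least $1/2$. Each group thus multiplies $\mathbb E\max u_t$ by at most $1-\delta/2$. It follows that $K\ell\lceil6/\delta\rceil=O(n^\beta\log n)$ is an escape time. $\square$

### B.2 Proof of the Lower Bound in Theorem 2(a)

Let $0<\beta<\alpha$ and $\theta=\beta\log(1/\gamma)$. The inequality $\varphi(\beta)<1$ gives $(1-\eta)\gamma^{-\beta}<1$ and
$$\mathbb Ee^{\theta\Delta_1}=\frac{\eta\gamma^{-\beta}}{1-(1-\eta)\gamma^{-\beta}}<m^\beta.$$
Fix any $\delta>0$ small enough that $\mathbb Ee^{\theta\Delta_1}\le m^{\beta(1-2\delta)}$. For a large integer $d$, set
$$b=\left\lfloor\frac{(1-\delta)d\log m}{\log(1/\gamma)}\right\rfloor,\qquad r=d+\lceil\log_md\rceil.$$

**The MDP.** We use the type described in Appendix A.4. A nonzero state consists of $d$ registers, each holding a word in $\mathcal A^d$, and a buffer of fewer than $r$ letters. The designated successor appends the action to the buffer. On reaching $r$ letters, the buffer is decoded as a register address and a word. The word is written to that register, and the buffer is emptied.

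There are at most $m^{d^2+r}$ states. Given $n$, take the largest $d$ with $m^{d^2+r}\le n$, and pad with states as in Appendix A.4. Then $\log n=(1+o(1))d^2\log m$.

**The scheme.** Let $\xi_t(w)$, for $w\in\mathcal A^d$, be independent Bernoulli$(\gamma)$ variables. The cell $(x,t)$ is safe exactly when $\xi_t(w)=1$, where $w$ is the content of register $\lfloor t/b\rfloor\bmod d$ in the state of $x$. Every sample has the required marginal law.

**The strategy.** Let $T$ be a large multiple of $b$. Block $j\ge0$ consists of the times $T-(j+1)b\le t<T-jb$. Any $d$ consecutive blocks consult distinct registers. Let $w_j$ be a word with $\xi_t(w_j)=1$ throughout block $j$. Such a word fails to exist with probability
$$(1-\gamma^b)^{m^d}\le\exp(-m^{\delta d}). \tag{B.2}$$

The walker starts with an empty buffer and with $w_0,\ldots,w_{d-1}$ in their registers. It moves in rounds of $r$ jumps. Suppose that a round begins at time $t$ with $w_{F-d},\ldots,w_{F-1}$ loaded. Its *reserve* is $Y=Fb-(T-t)$, initially $db$.

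- If $Y\le(d-1)b$, then block $F-d$ has been passed. The walker uses the round to replace $w_{F-d}$ by $w_F$.
- Otherwise, it rewrites a register with its current content.

Let $D$ be the duration of the round. It is a sum of $r$ copies of $\Delta_1$, independent of $Y$. The next reserve is $Y+b-D$ in the first case and $Y-D$ in the second. We use this recursion to define $Y$ in every round, whether or not the walker has survived.

We always have $Y\le db$. If $D\le Y$, every jump of the round therefore falls in a loaded block and reads a safe cell.

**The reserve.** For large $d$,
$$\mathbb Ee^{\theta(D-b)}\le m^{\beta(1-2\delta)r}\,\gamma^{-\beta}m^{-\beta(1-\delta)d}\le\tfrac12.$$
Put $Z=(d-1)b-Y$. Its next value $Z'$ equals $Z+D-b$ if $Z\ge0$, and is at most $D$ otherwise. Hence
$$e^{\theta Z'}\le e^{\theta(D-b)}\big(e^{\theta Z}+e^{\theta b}\big).$$
By induction, $\mathbb Ee^{\theta Z}\le e^{\theta b}$ in every round. Consequently,
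$$\mathbb P(D>Y)=\mathbb P(Z+D>(d-1)b)\le e^{-\theta(d-3)b}.$$

Let $K=\lfloor e^{\theta(d-3)b}/4\rfloor=n^{\beta(1-\delta)+o(1)}$. The first $K$ rounds need at most $K+d$ words. By (B.2), they all read only safe cells except with probability at most
$$\tfrac14+(K+d)\exp(-m^{\delta d})\le\tfrac12$$
for large $d$. Letting $T\to\infty$ in (A.3) gives $\limsup_T\mathbb E\,\mathrm{sp}(Q_T)\ge K/2$. Finally, let $\delta\downarrow0$ and $\beta\uparrow\alpha$. $\square$

### B.3 Proof of Theorem 2(c)

Use a single register holding a word $w\in\mathcal A^d$. After every $d$ actions, it is replaced by the word that those actions spell. There are at most $m^{2d}$ states, so we take $d=\lfloor\log n/(2\log m)\rfloor$ and pad as before. A cell at time $t$ is safe exactly when $\xi_t(w)=1$. The maps $s_t$ are now identically distributed.

Since $\gamma m^\eta>1$, we can choose $\delta\in(0,1)$ with $\lambda=m\gamma^{(1+3\delta)/\eta}>1$. The walker moves in rounds of $d$ jumps. In a round starting at time $t$, it spells a word that is safe at all times $t'$ with
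$$(1-\delta)d/\eta<t-t'\le2(1+\delta)d/\eta.$$
Its initial word is chosen to be safe whenever $0<T-t'\le(1+\delta)d/\eta$. Each requirement involves at most $(1+3\delta)d/\eta+1$ times. Given the jump times, the required word is therefore missing with probability at most $\exp(-\gamma\lambda^d)$.

If the walker has survived so far, a round reads only safe cells under two conditions. The word required for that round must exist. Also, the durations of that round and of its predecessor, if any, must lie in $[(1-\delta)d/\eta,(1+\delta)d/\eta]$.

By the Chernoff bound for sums of geometric variables, these conditions fail with probability at most $e^{-cd}$, for some $c>0$ and all large $d$. The first $\lfloor e^{cd}/2\rfloor$ rounds are thus safe with probability at least $1/2$. Inequality (A.3) now gives a steady-state error of $n^{\Omega(1)}$. $\square$
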